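# Sharp Concentration of Time-Averaged Gossip Opinions: Gap-Free Bounds and an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing and Johansson bounded the error of time-averaged opinions in the gossip model with stubborn agents. We determine how far the time dependence of their bound can be improved. Take an unweighted undirected network in which every regular agent has a path to a stubborn agent, with opinions in $[-1,1]$. Observe the stationary process for $T$ sweeps, where a sweep has as many steps as the network has edges. Each agent's time average satisfies a Hoeffding inequality with at least order $T$ effective samples, whatever the network size and spectral gap. Our main result concerns all agents at once. For integers $T\ge1$ and $m\ge2$, over networks of any size with at most $m$ edges to stubborn agents, the worst-case expected maximum error has order
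$$\min\Big\{1,\sqrt{(\log m+\log\log 3T)/T}\Big\}.$$
The iterated logarithm is attained by a tree that acts as a delay line. For the Erdős–Rényi-type example of Xing and Johansson, from any initial state in $[-1,1]^{n_{\rm r}}$, the observation time for fixed root-mean-square accuracy drops from order $n^3\log n$ to order $n$.

## 1. Introduction

When stubborn agents disagree, gossip opinions keep fluctuating [2]. Expected opinions must then be estimated from a trajectory, and the usual estimator is the time average. General Markov chain bounds guarantee its accuracy only after many relaxation times. For the gossip model this can be far too pessimistic.

**Example 1.1.** A hub is linked to two stubborn agents with opinions $\pm1$, and to many followers who have no other neighbor. Adding followers makes the process relax more slowly. It also reduces the amplitude of the slow fluctuations, because more agents share each stubborn input. We show that these two effects compensate on every network.

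Followers can also be arranged so that different agents reproduce the input received in different past periods. A single observation window then reveals many nearly independent errors, and their maximum is larger than any typical one. We determine the worst-case order of this loss.

### 1.1. Related Work

Convergence of time averages is proved in [2, 3]. The closest quantitative result is Theorem 4.11 of Xing and Johansson [1], which rests on a Markov chain inequality from [4]. It leads to a more than cubic observation time in the community detection analysis of [5], whose experiments suggest that much less is needed. General concentration inequalities for Markov chains, such as [6], depend on a spectral gap or a mixing time.

Without stubborn agents, the model is the averaging process. We use its duality with random walk [7], and the fact that its noise acts through edge differences, which is exploited in [8]. Gap-free consensus times for independent random initial opinions are obtained in [9]. These works do not treat the persistent fluctuations caused by stubborn agents.

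Our delay line is a variant of the trees of Peres and Sousi [10] and of Norris, Peres, and Zhai [11], on which a hitting time has relative spread $O(1/\sqrt{\log n})$. That mechanism is theirs. Here we turn it into a lower bound for time averages, and prove that no network does worse.

### 1.2. Contribution

We give a Hoeffding inequality for one agent, with an exponent that is worst-case optimal in the degree, the gap, and the time (Theorem 4.1). We then determine the worst-case uniform error of the stationary process in terms of the number of stubborn edges (Theorem 4.3). Under the random graph assumptions of [1], we obtain the optimal worst-case time scale in their Theorem 4.11 (Corollary 4.5). We leave unchanged the separate error in [1] that comes from replacing the graph by its expectation.

### 1.3. Outline

Section 2 defines the model, and Section 3 poses the problems. Section 4 states the results, Section 5 gives the extremal networks, and Section 6 concludes. The appendices contain the proofs.

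**Notation.** We write $\mathbf e_i$ for a unit vector, $\mathbf 1$ for the all-one vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Intervals of time consist of integers, and $0\in\mathbb N$.

## 2. Preliminaries

### 2.1. Gossip Model with Stubborn Agents

A network is a finite simple graph with $n_{\rm r}$ regular agents and some stubborn agents, whose fixed opinions form a vector $z$. It has $\alpha$ edges, none between two stubborn agents. An edge with a stubborn endpoint is a *stubborn edge*. The following assumption is in force throughout.

**Assumption 2.1.** Every regular agent has a path to a stubborn agent. All stubborn and initial opinions lie in $[-1,1]$.

Let $X(s)\in\mathbb R^{n_{\rm r}}$ hold the regular opinions. Orient each edge $e=(u,v)$ and put $b_e=\mathbf e_u-\mathbf e_v$ and $\nabla_eX=X_u-X_v$. For a stubborn agent $v$, we read $\mathbf e_v=0$ and $X_v=z_v$. At step $s$, an independent uniform edge $e_s$ is selected, and its regular endpoints move to the midpoint of the two opinions:
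$$X(s+1)=X(s)-\tfrac12b_{e_s}\nabla_{e_s}X(s)=Q(s)X(s)+R(s)z,\qquad Q(s)=I-\tfrac12b_{e_s}b_{e_s}^{\rm T}.$$

Let $M=\sum_eb_eb_e^{\rm T}$, with smallest eigenvalue $\lambda_1>0$, and let
$$P=\mathbb EQ(s)=I-M/(2\alpha).$$
The matrix $P$ is symmetric, positive semidefinite, and substochastic. It describes a random walk that is killed at the stubborn agents.

The expected final opinion vector $\mathbf x$ solves $\sum_eb_e\nabla_e\mathbf x=0$, so it minimizes $\sum_e(\nabla_e\mathbf x)^2$. The stationary process has mean $\mathbf x$ and is given by
$$X(s)=\sum_{r<s}Q(s-1)\cdots Q(r+1)R(r)z,\qquad s\in\mathbb Z.\tag{2.1}$$

Let $\mathcal F_s$ be the history before step $s$, and put $Z(s)=X(s)-\mathbf x$. Then
$$Z(s+1)=PZ(s)+W(s),$$
where $W(s)$ is $-\frac12b_{e_s}\nabla_{e_s}X(s)$ minus its conditional mean. For any fixed vector $k$,
$$|k^{\rm T}W(s)|\le2\max_e|b_e^{\rm T}k|,\qquad \mathbb E[(k^{\rm T}W(s))^2\mid\mathcal F_s]\le\frac1{4\alpha}\sum_e(b_e^{\rm T}k)^2(\nabla_eX(s))^2.\tag{2.2}$$
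The time average and the number of sweeps are
$$S(t)=\frac1t\sum_{s=0}^{t-1}X(s),\qquad T=t/\alpha .$$

### 2.2. Gossip Model over Random Graphs

In the RG-S model of [1], a graph $\mathcal G$ on $n$ agents has independent edges. Let $\alpha^*=\mathbb E\alpha$, and let $\mathbf x^*$ be the expected final opinions over the expected graph. Among regular agents, let $\delta_{\rm rs}$ and $\Delta_{\rm rs}$ be the least and greatest expected numbers of stubborn neighbors, and $\Delta_{\rm r}$ the greatest expected degree. Let $\Delta_{\rm sr}$ be the greatest expected degree of a stubborn agent. Assumption 4.1 of [1] has two cases, and we define a time scale $t_*$ in each:

- (i.1) $\delta_{\rm rs}>8\log n$. Put $t_*=2\alpha^*/\delta_{\rm rs}$.
- (i.2) $\lambda_1(\mathbb EM)>4\sqrt{\Delta_{\rm r}\log n}$, $\Delta_{\rm r}\ge\log n$, and $\max\{\Delta_{\rm rs},\Delta_{\rm sr}\}\ge\log n$. Put $t_*=\alpha^*/(\lambda_1(\mathbb EM)-4\sqrt{\Delta_{\rm r}\log n})$.

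Theorem 4.3 of [1] defines explicit numbers $\varepsilon_{x,n}$ and $\eta_{x,n}$ that do not depend on $t$. That theorem and Lemma A.7 of [1] show that, with probability at least $1-2\eta_{x,n}$,
$$\|\mathbf x^{\mathcal G}-\mathbf x^*\|\le\varepsilon_{x,n}\|z\|\qquad\text{and}\qquad\|P\|\le1-\frac1{3t_*}.\tag{2.3}$$

## 3. Problem Formulation

**Problem 1.** How many independent samples is one agent's time average worth in the worst case?

**Problem 2.** How large can $\|S(t)-\mathbf x\|_\infty$ be when the network size and the spectral gap are unrestricted?

**Problem 3.** What is the correct observation time under the assumptions of [1]?

## 4. Main Results

### 4.1. Concentration for One Agent

Define the effective sample size
$$N(d,\lambda,T)=T+d\min\{T,\,1+\lambda T\}.$$

**Theorem 4.1 (One agent).**

(i) *Let $i$ be a regular agent of degree $d_i$. From any deterministic initial state, and also in stationarity,*
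$$\mathbb P\{|S_i(t)-\mathbb ES_i(t)|\ge\varepsilon\}\le2\exp\{-c\varepsilon^2N(d_i,\lambda_1,T)\}$$
*for all $t\ge1$ and $\varepsilon>0$. In stationarity, $\mathbb ES_i(t)=\mathbf x_i$.*

(ii) *Let $d\ge2$ be even, $0\le\lambda\le d$, and $t\ge1$. There is a network with $\alpha=d$ and $\lambda_1\ge\lambda$, and an agent $i$ of degree $d$, such that in stationarity*
$$\mathbb E(S_i(t)-\mathbf x_i)^2\ge\frac1{32N(d,\lambda,T)}.$$

*Proof.* See Appendices B and D.

**Remark 4.2.** Let $y=d_iT\ge1$ be the expected number of interactions of agent $i$. Without information about the gap, $N=y/d_i+\min\{y,d_i\}$. Thus, up to constants, the worst-case accuracy stalls between $d_i$ and $d_i^2$ interactions. Also $N\ge\sqrt y$, with equality up to a factor of two when $y=d_i^2$. So the stationary root-mean-square error is $O(y^{-1/4})$ on every network, and the exponent $1/4$ is optimal.

### 4.2. Concentration for All Agents

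A union bound in Theorem 4.1 costs a factor $\sqrt{\log n_{\rm r}}$. Our main theorem removes the network size.

**Theorem 4.3 (All agents).** *Let $m\ge2$ be an integer, let $T\ge1$, and put*
$$\varrho(m,T)=\min\bigg\{1,\sqrt{\frac{\log m+\log\log3T}{T}}\bigg\}.$$

(i) *On every network with at most $m$ stubborn edges, the stationary process satisfies*
$$\mathbb E\|S(t)-\mathbf x\|_\infty\le C\varrho(m,T).$$

(ii) *For every such $m$ and every integer $T\ge 1$, there is a connected network with two stubborn agents and at most $m$ stubborn edges whose stationary process satisfies, at $t=\alpha T$,*
$$\mathbb E\|S(t)-\mathbf x\|_\infty\ge c\varrho(m,T).$$

*Proof.* See Appendices C and D.

**Remark 4.4.** With just two stubborn edges, the worst-case error has order $\sqrt{(\log\log T)/T}$ as $T\to\infty$. The mechanism differs from the classical law of the iterated logarithm: the window is fixed, the maximum is over agents, and the extremal network depends on $T$.

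The gap matters only for reaching stationarity. Start anywhere and discard the first $k$ steps. Coupling with the stationary process and using (A.2) below, we find that part (i) holds with the extra term $2\sqrt{n_{\rm r}}\exp\{-\lambda_1k/(4\alpha)\}$.

### 4.3. Concentration over Random Graphs

**Corollary 4.5.** *Consider an RG-S satisfying (i.1) or (i.2), with opinions in $[-1,1]$. The initial state may be random and may depend on $\mathcal G$, but not on later edge selections. For $\varepsilon>0$ and $t\ge12t_*/\varepsilon$,*
$$\mathbb P\{\|S(t)-\mathbf x^*\|\le\sqrt{n_{\rm r}}\,\varepsilon+\varepsilon_{x,n}\|z\|\}\ge1-2\exp\{-c\varepsilon^2t/t_*\}-2\eta_{x,n}.$$
*Conversely, there are arbitrarily large models satisfying (i.1) for which $\mathbf x^{\mathcal G}=\mathbf x^*$ and, in stationarity,*
$$\mathbb E\|S(t)-\mathbf x^*\|^2\ge\frac{n_{\rm r}}{16(1+t/t_*)}\qquad\text{for all }t\ge1.$$

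*Proof.* See Appendices B and D.

**Remark 4.6.** For large $t$, the corresponding failure term in [1, Theorem 4.11] is about $2n_{\rm r}\exp\{-\varepsilon^2t/(72n_{\rm r}t_*^2)\}$. The sufficient time therefore falls from order $n_{\rm r}t_*^2\varepsilon^{-2}\log n_{\rm r}$ to order $t_*\varepsilon^{-2}$. In the Erdős–Rényi-type Example 5.1 of [1], $t_*$ has order $n$.

## 5. Extremal Networks

Call a network *$k$-balanced* if each component of the subgraph of regular agents has exactly one agent with stubborn neighbors, its *root*, and each root has $2k$ stubborn neighbors: $k$ with opinion $1$ and $k$ with opinion $-1$. Then $\mathbf x=0$. Our examples are deterministic, so they are RG-S models with link probabilities in $\{0,1\}$.

**Example 5.1 (Star).** The root has $2k$ stubborn neighbors and $d-2k$ regular leaves. This example gives Theorem 4.1(ii).

**Example 5.2 (Delay line).** Fix $\ell\ge1$. Put $V_j=\lfloor\ell^2/j\rfloor$ for $1\le j\le\ell$, and $V_{\ell+1}=0$. These integers decrease strictly. Take a path $v_1,\dots,v_\ell$ of regular agents and attach $V_j-V_{j+1}-1$ regular leaves to $v_j$. Join the root $v_1$ to two stubborn agents with opinions $\pm1$. The subtree rooted at $v_j$ then has $V_j$ agents.

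Informally, stubborn input reaches $v_j$ after about $\ell^2\log j$ sweeps, with a spread of at most about $\ell^2\sqrt{\log\ell}$. When the spread is comparable to $T$, the path stores order $\sqrt{\log T}$ disjoint past windows. Maximizing over them produces the factor $\sqrt{\log\log T}$.

## 6. Conclusion

For symmetric gossip on unweighted networks, stationary time averages concentrate at a rate that needs no bound on the network size or the spectral gap. Requiring accuracy for all agents costs, in the worst case, a logarithm of the number of stubborn edges and an iterated logarithm of the observation time. Weighted networks, one-sided updates, and nonlinear observables are not covered.

## Appendix A. Auxiliary Results

**Lemma A.1 (Edge differences).** *Let $J\subset\mathbb N$ be a finite interval and $h=\sum_{r\in J}P^r\mathbf e_i$. Then $|b_e^{\rm T}h|\le2\alpha$ for every edge $e$. This also holds if the walk is additionally killed on a set of regular agents. If $|J|\le t$, then also $|b_e^{\rm T}h|\le26t/N(d_i,\lambda_1,T)$.*

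*Proof.* Extend $h\ge0$ by zero to the stubborn agents. Telescoping gives $Mh\le2\alpha P^{\min J}\mathbf e_i$ entrywise. Suppose $h_u>h_v$ on an edge, and sum this inequality over $\{j:h_j\ge h_u\}$. The left side becomes the sum of the drops of $h$ over the edges leaving this set, and all these drops are positive. Hence $h_u-h_v\le2\alpha$. With additional killing, use the same argument on the principal submatrix of $M$.

For the last claim, put $G=(M+\frac2TI)^{-1}$. Entrywise,
$$\sum_{r<t}P^r\le3\sum_{r\ge0}(1+1/t)^{-r-1}P^r=6\alpha G.$$
By the maximum principle, the largest entry of $G\mathbf e_i$ is $G_{ii}$. Since $P$ contracts the maximum norm, $|b_e^{\rm T}h|\le\|h\|_\infty\le6\alpha G_{ii}$. For any $f$ vanishing on the stubborn agents,
$$d_if_i^2\le2\sum_{j\sim i}(f_i-f_j)^2+2\sum_{j\sim i}f_j^2\le2\Big(1+\frac1{\lambda_1+2/T}\Big)f^{\rm T}G^{-1}f.$$
Taking $f=G\mathbf e_i$ gives $6\alpha G_{ii}\le24t/(d_i\min\{T,1+\lambda_1T\})$. Combine this with the bound $2\alpha=2t/T$. ∎

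**Lemma A.2 (Exponential moments).** *Let $X(0)$ be deterministic, let $I\subset\mathbb N$ be a finite interval, and put $\Sigma=\sum_{s\in I}X_i(s)$. Suppose $\gamma>0$ bounds $|b_e^{\rm T}\sum_{r\in J}P^r\mathbf e_i|$ for all edges $e$ and all intervals $J\subset\mathbb N$ with $|J|\le|I|$. Then*
$$\mathbb E\exp\{\theta(\Sigma-\mathbb E\Sigma)\}\le\exp\{16\gamma|I|\theta^2\}\qquad\text{for all }\theta\in\mathbb R.$$

*Proof.* For $|\theta|>1/(8\gamma)$, this follows from $|\Sigma-\mathbb E\Sigma|\le2|I|$. Otherwise put $q=4\gamma\theta^2\le|\theta|/2$ and $\phi(y)=\theta y+qy^2$. The convexity of $\phi$ will pay for the noise. Define
$$F_s=\phi(X(s)),\qquad \mathcal Lf=Pf+(\mathbb ER(0))\phi(z),\qquad h_s=\sum_{r\in I,\ r\ge s}P^{r-s}\mathbf e_i,$$
where $\phi$ acts entrywise, and let $\Gamma_s=h_{s+1}^{\rm T}(F_{s+1}-\mathcal LF_s)$.

Fix $s$. Write $X=X(s)$ and $g=h_{s+1}$, with $g$ extended by zero. If $e=(u,v)$ is selected, then
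$$g^{\rm T}(F_{s+1}-F_s)=L_e-\tfrac q4(g_u+g_v)(\nabla_eX)^2,\qquad L_e=-\tfrac12(g_u-g_v)(\phi(X_u)-\phi(X_v)).$$
The function $\phi$ is $2|\theta|$-Lipschitz on $[-1,1]$, and $(g_u-g_v)^2\le\gamma(g_u+g_v)$. Therefore
$$|L_e|\le\tfrac14,\qquad L_e^2\le\tfrac q4(g_u+g_v)(\nabla_eX)^2.$$
The average $\bar L$ of $L_e$ over the edges equals $g^{\rm T}(\mathcal LF_s-F_s)$. Since $\exp(y-y^2)\le1+y$ for $|y|\le1/4$,
$$\mathbb E[\exp\Gamma_s\mid\mathcal F_s]\le(1+\bar L)\exp(-\bar L)\le1.$$

Telescoping with $h_s=Ph_{s+1}+1_{\{s\in I\}}\mathbf e_i$ gives
$$\sum_{s\ge0}\Gamma_s=\sum_{s\in I}[F_s-\mathcal L^sF_0]_i.$$
Now $[\mathcal L^sF_0]_i$ is a convex combination of the numbers $\phi(X_j(0))$ and $\phi(z_j)$, with the same weights that produce $\mathbb EX_i(s)$. It is therefore at most $\theta\,\mathbb EX_i(s)+q$. Also $[F_s]_i\ge\theta X_i(s)$. Thus $\theta(\Sigma-\mathbb E\Sigma)\le\sum_s\Gamma_s+q|I|$, and the claim follows. ∎

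**Lemma A.3 (Decay of an edge disturbance).** *If $w=k/\alpha\ge3$, then $\|P^kb_e\|_\infty\le C(\log w)/w$.*

*Proof.* Fix $i$ and consider the entire function
$$F(\zeta)=\int_0^\zeta b_e^{\rm T}\exp(-yM/2)\mathbf e_i\,dy.$$
For real $\zeta\ge0$, the vector $h=\int_0^\zeta\exp(-yM/2)\mathbf e_i\,dy$ satisfies $h\ge0$ and $Mh\le2\mathbf e_i$. The argument of Lemma A.1 gives $|F(\zeta)|\le2$. On the disc $|\zeta-w|\le w$, we have $|F(\zeta)|\le\sqrt2|\zeta|\le3w$.

Write $\zeta=w(1+\xi)$. In either half-disc, the harmonic measure of the arc is $\frac2\pi|\arg\frac{1+\xi}{1-\xi}|\le2|\xi|$. Since $\log|F|$ is subharmonic, $|F(\zeta)|\le2(3w)^{2|\xi|}$. Cauchy's estimate on the circle $|\xi|=1/\log3w$ yields $|F'(w)|\le C(\log w)/w$.

Finally, $\exp(-wM/2)=\exp(-k(I-P))$. This differs from $P^k$ by at most $1/k\le1/w$ in spectral norm, because for $0\le y\le1$,
$$0\le\exp(-ky)-(1-y)^k\le ky^2\exp(-ky)\le1/k.\qquad∎$$

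**Lemma A.4 (Energy).** *Suppose there are at most $m$ stubborn edges and the process is stationary. Put $\nu_e=\mathbb E(\nabla_eX(0))^2$. Then*
$$\sum_e(\nabla_e\mathbf x)^2\le m,\qquad\sum_e\nu_e\le2m,\qquad\mathbb E\|Z(0)\|^2\le m.$$

*Proof.* The first bound follows by comparing the minimizer $\mathbf x$ with the zero vector. Expanding the update and using $\|b_e\|^2\le2$ gives
$$\|Z(s+1)\|^2-\|Z(s)\|^2\le\tfrac12(\nabla_{e_s}\mathbf x)^2-\tfrac12(b_{e_s}^{\rm T}Z(s))^2.\tag{A.1}$$
In the same way, for any vector $H$,
$$\|Q(s)H\|^2\le\|H\|^2-\tfrac12(b_{e_s}^{\rm T}H)^2.\tag{A.2}$$
Taking expectations in (A.1) shows that $\sum_e\mathbb E(b_e^{\rm T}Z)^2\le m$. Since $\nu_e=(\nabla_e\mathbf x)^2+\mathbb E(b_e^{\rm T}Z)^2$, the second bound follows.

For the third, write $Z(0)=\sum_{k\ge0}P^kW(-1-k)$. By orthogonality, (2.2), and $\sum_kP^{2k}\preceq2\alpha M^{-1}$,
$$\mathbb E\|Z(0)\|^2\le\tfrac12\sum_e\nu_e\,b_e^{\rm T}M^{-1}b_e\le m,$$
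where the last step uses $M\succeq b_eb_e^{\rm T}$. ∎

## Appendix B. Proof of the Upper Bounds in Theorem 4.1 and Corollary 4.5

**Proof of Theorem 4.1(i).** For a deterministic start, apply Lemma A.2 with $\gamma=26t/N$, and then the Chernoff bound. In stationarity, apply the lemma conditionally on $\mathcal F_{-k}$. As $k\to\infty$, the conditional mean of $S_i(t)$ tends uniformly to $\mathbf x_i$. ∎

**Proof of the upper bound in Corollary 4.5.** Condition on a graph satisfying (2.3) and on $X(0)$. Then $M$ is invertible, so Assumption 2.1 holds. Since $d_i\ge\max\{1,\lambda_1\}$,
$$N(d_i,\lambda_1,T)\ge\lambda_1T\ge2t/(3t_*).$$
Theorem 4.1(i) gives $\mathbb E\exp\{c(S_i-\mathbb ES_i)^2t/t_*\}\le2$ for each $i$. By convexity, the same holds with $\|S-\mathbb ES\|^2/n_{\rm r}$ in place of the square. Hence $\|S-\mathbb ES\|\le\sqrt{n_{\rm r}}\,\varepsilon/2$, except with probability $2\exp\{-c\varepsilon^2t/t_*\}$. Finally,
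$$\|\mathbb ES-\mathbf x^{\mathcal G}\|\le\frac1t\sum_{s\ge0}\|P\|^s\|Z(0)\|\le\frac{6t_*\sqrt{n_{\rm r}}}t\le\frac{\sqrt{n_{\rm r}}\,\varepsilon}2.\qquad∎$$

## Appendix C. Proof of Theorem 4.3(i)

The plan is to approximate every agent's error by an average of delayed errors at a small set of agents. Put $Y=S(t)-\mathbf x$. Interpreting negative powers of $P$ as zero, we have
$$Y=\sum_{r<t}K_rW(r),\qquad K_r=\frac1t\sum_{s=0}^{t-1}P^{s-1-r}.$$
By Lemma A.1, $|b_e^{\rm T}K_r\mathbf e_i|\le2/T$.

**Step 1: A bound with $\log T$.** We use a restart argument in the style of Hoffmann-Jørgensen. The martingale $\mathbb E[Y_i\mid\mathcal F_s]$ tends uniformly to zero as $s\to-\infty$, and its increments are at most $4/T$ in absolute value. Stop it when its absolute value first exceeds $T^{-1/2}$. By Doob's inequality, this happens with probability at most $T\,\mathbb EY_i^2$. The stopped value is at most $5T^{-1/2}$ in absolute value.

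Given the history at that time, Lemma A.2 with $\gamma=2\alpha$ applies to the remainder. Therefore
$$\mathbb P\{|Y_i|>5T^{-1/2}+\varepsilon\}\le2T\,\mathbb EY_i^2\,\exp\{-\varepsilon^2T/128\}.$$
By convexity and Lemma A.4, $\sum_i\mathbb EY_i^2\le m$. Summing over $i$ and integrating gives
$$\mathbb E\|Y\|_\infty^2\le C\log(2mT)/T.\tag{C.1}$$
Together with $\|Y\|_\infty\le2$, this proves the theorem if $T$ is below an absolute constant or if $m>T^{1/10}$.

From now on, $T$ is large and $m\le T^{1/10}$. Set
$$L=\log T,\qquad a=\lceil mL^3\rceil,\qquad U=at,\qquad D=T^{3/4},\qquad\beta=\frac1{L\sqrt T}.$$

**Step 2: The distant past is negligible.** Let $Y^{\rm old}=\mathbb E[Y\mid\mathcal F_{-U}]$. Then
$$\|Y^{\rm old}\|_\infty\le\|P^UZ(-U)\|_\infty,\qquad P^UZ(-U)=\sum_{k\ge U}P^kW(-1-k).$$
For $p\ge2$, martingale differences $\Delta_k$ in $\ell_p$ satisfy $\mathbb E\|\sum_k\Delta_k\|_p^2\le(p-1)\sum_k\mathbb E\|\Delta_k\|_p^2$ [12]. Take $p=L\ge4$. Lemma A.3 and $\|P^kb_e\|_1\le2$ give $\|P^kb_e\|_p\le Cw^{1/p-1}\log w$, where $w=k/\alpha$. Hence
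$$\mathbb E\|Y^{\rm old}\|_\infty^2\le\frac p\alpha\sum_{k\ge U}\sum_e\nu_e\|P^kb_e\|_p^2\le Cpm\,(aT)^{2/p-1}\log^2(aT)\le\frac CT.\tag{C.2}$$
The last inequality uses $mL^3\le a\le T$.

**Step 3: The state stays close to its mean.** Let $\Omega_0$ be the event that $\|Z(s)\|^2\le D$ for all $-U\le s<t$. By (A.1), whose right side is at most $2$, the quantity $(\|Z(s)\|^2-D/2)_+$ increases in one step by at most
$$\tfrac12(\nabla_{e_s}\mathbf x)^2\,1_{\{\|Z(s)\|^2>D/4\}}.$$
By Lemma A.4 and Markov's inequality, this has mean at most $2m^2/(\alpha D)$. Summing over the $(a+1)t$ steps, we get
$$\mathbb P(\Omega_0^c)\le\frac2D\Big(m+\frac{2(a+1)Tm^2}D\Big)\le\frac1L.$$
By (C.1) and the Cauchy–Schwarz inequality,
$$\mathbb E[\|Y\|_\infty;\Omega_0^c]\le C/\sqrt T.\tag{C.3}$$

**Step 4: Sums with small variance are uniformly small.** For a deterministic sequence of vectors $k=(k_s)_{-U\le s<t}$, define
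$$\Xi(k)=\sum_sk_s^{\rm T}W(s),\qquad v(k)=\frac1\alpha\sum_s\sum_e\nu_e(b_e^{\rm T}k_s)^2.$$

*Claim. Suppose each sequence in a finite family satisfies $\max_{e,s}|b_e^{\rm T}k_s|\le2/T$ and $v(k)\le\beta^2$. Suppose also that $\sum_kv(k)\le T^3\beta^2$. Then*
$$\mathbb E[\max_k|\Xi(k)|;\Omega_0]\le C/\sqrt T.\tag{C.4}$$

Fix a time $r\ge -U$. For $s\ge r$, write $X(s)=X'(s)+H(s)$, where $H(s)=Q(s-1)\cdots Q(r)Z(r)$. The process $X'$ starts from $\mathbf x$ at time $r$ and uses the same edges as $X$. It is independent of $\mathcal F_r$. Since $\mathbb EZ(r)=0$, it equals $\mathbb E[X(s)\mid e_r,e_{r+1},\dots]$, and so $\mathbb E(\nabla_eX'(s))^2\le\nu_e$. By (A.2),
$$\frac1\alpha\sum_{s\ge r}\sum_e\mathbb E[(b_e^{\rm T}H(s))^2\mid\mathcal F_r]\le2\|Z(r)\|^2.$$
Substituting these bounds into (2.2) gives
$$\mathbb E\Big[\sum_{s\ge r}(k_s^{\rm T}W(s))^2\,\Big|\,\mathcal F_r\Big]\le\frac{v(k)}2+\frac{4\|Z(r)\|^2}{T^2}.$$

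Stop the partial sums of $\Xi(k)$ as soon as $\|Z(s)\|^2>D$. This changes nothing on $\Omega_0$. The stopped martingale has increments bounded by $4/T\le\beta$. At every stopping time, its remaining conditional variance is at most $\beta^2/2+4D/T^2\le\beta^2$.

We now apply the John–Nirenberg argument. Mark the successive times at which the martingale has moved by more than $2\beta$ since the previous mark, or since the start. Each such move is at most $3\beta$. By Doob's inequality, the first mark occurs with probability at most $v(k)/\beta^2$, and each later mark with conditional probability at most $1/4$. Thus, for $j\ge1$,
$$\mathbb P\{|\Xi(k)|>3j\beta,\ \Omega_0\}\le4^{1-j}v(k)/\beta^2.$$
Summing over the family and integrating bounds the left side of (C.4) by $C\beta L$. This proves the claim.

**Step 5: A small set of agents accounts for the rest.** Let $k^i=(K_s\mathbf e_i)_s$, so that $Y_i=Y^{\rm old}_i+\Xi(k^i)$. Since $\|K_s\|\le1$,
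$$\sum_iv(k^i)\le4m(a+1)T\le T^3\beta^2.$$
Call $i$ *heavy* if $v(k^i)>\beta^2$. There are at most $T^3$ heavy agents. If there are none, (C.2)–(C.4) finish the proof. Otherwise $\nu\ne0$.

Let $(\xi_j)$ be an auxiliary killed walk with transition matrix $P$. Write $\mathrm P_i$ and $\mathrm E_i$ for its law and expectation from $i$. Let $\tau_e$ be its first visit to a regular endpoint of $e$, and let $\tau_B$ be its hitting time of a set $B$ of regular agents. These times are infinite if no visit occurs. Put $\kappa=1/(4(a+1)L^2)$.

*Claim. There is a deterministic set $B$ with $|B|\le Cm^2L^6$ such that*
$$\sum_e\nu_e\,\mathrm P_i\{\tau_e<\tau_B\}\le\kappa\qquad\text{for every heavy }i.\tag{C.5}$$

We use random sampling, as in the construction of $\varepsilon$-nets. Draw
$$n_B=\Big\lceil\frac{4m}\kappa\log\frac{4mT^3}\kappa\Big\rceil\le Cm^2L^6$$
independent edges with probabilities proportional to $\nu_e$, and let $B$ consist of their regular endpoints. Put $A=\sum_e\nu_e1_{\{\tau_e<\tau_B\}}$.

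Fix a trajectory of the walk. Let $j$ be the first time, if there is one, at which $\{e:\tau_e\le j\}$ has $\nu$-mass above $\kappa/2$. The event $A>\kappa/2$ requires that $j$ exists and that no edge in this set was drawn. Since $\sum_e\nu_e\le2m$, this has probability at most $\exp\{-n_B\kappa/(4m)\}$. Averaging over trajectories, we find a set $B$ with
$$\sum_{i\text{ heavy}}\mathrm P_i\{A>\kappa/2\}\le\frac\kappa{4m}.$$
As $A\le2m$, this gives $\mathrm E_iA\le\kappa$ for every heavy $i$, which is (C.5).

Define $K_s^B$ like $K_s$, using the kernels $\mathrm P_i\{\xi_j=\cdot,\ \tau_B>j\}$ in place of $P^j$. The strong Markov property at $\tau_e$ gives
$$b_e^{\rm T}K_s^B\mathbf e_i=\mathrm E_i\big[b_e^{\rm T}K^B_{s+\tau_e}\mathbf e_{\xi_{\tau_e}};\ \tau_e<\tau_B\big].$$
By Lemma A.1, the absolute value is at most $(2/T)\,\mathrm P_i\{\tau_e<\tau_B\}$. For heavy $i$, the sequence $k^{i,B}=(K_s^B\mathbf e_i)_s$ therefore satisfies
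$$v(k^{i,B})\le4(a+1)\kappa/T=\beta^2<v(k^i).$$
So (C.4) applies to the family consisting of $k^{i,B}$ for heavy $i$ and $k^i$ for all other $i$.

The strong Markov property at $\tau_B$ gives
$$K_s\mathbf e_i=K_s^B\mathbf e_i+\mathrm E_i\big[K_{s+\tau_B}\mathbf e_{\xi_{\tau_B}};\ \tau_B<\infty\big].$$
Let $\hat Z(s)=X(s)-\mathbb E[X(s)\mid\mathcal F_{-U}]$, which vanishes for $s\le-U$. For every delay $u\ge0$,
$$\sum_{s=-U}^{t-1}K_{s+u}W(s)=\frac1t\sum_{s=0}^{t-1}\hat Z(s-u).$$
Consequently,
$$|\Xi(k^i)-\Xi(k^{i,B})|\le\Upsilon:=\frac1t\max_{j\in B}\max_I\Big|\sum_{s\in I}\hat Z_j(s)\Big|,\tag{C.6}$$
where $I$ ranges over the intervals in $[-U,t)$ with at most $t$ elements.

**Step 6: Bounding $\Upsilon$.** Each such interval is a disjoint union of dyadic intervals, at most two of each length $2^r\le t$. There are at most $(a+1)t/2^r$ dyadic intervals of length $2^r$ in $[-U,t)$. Apply Lemma A.2 conditionally on $\mathcal F_{-U}$, with $\gamma=2\alpha$. The sum of $\hat Z_j$ over one of these intervals is then sub-Gaussian with variance proxy $C\alpha2^r$. Hence
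$$\mathbb E\Upsilon\le\frac Ct\sum_{1\le 2^r\le t}\sqrt{\alpha2^r\log\frac{2|B|(a+1)t}{2^r}}\le C\sqrt{\frac{\log(2|B|(a+1))}T}\le C\sqrt{\frac{\log(mL)}T}.$$
Combining this with (C.2), (C.3), (C.4), and (C.6) proves the theorem. ∎

## Appendix D. Proof of the Lower Bounds

Consider the stationary process on a $k$-balanced network. For each root, number its stubborn interactions $1,2,\dots$ backward from step $t-1$, and let $\sigma_1,\sigma_2,\dots$ be the opinions it meets. The matrix $Q(s)$ does not reveal which stubborn neighbor was met. These signs are therefore independent and uniform, also across roots, and they are independent of all the matrices $Q(s)$.

Choose $s$ uniformly from $\{0,\dots,t-1\}$ and place a particle at agent $i$. Read the edges $e_{s-1},e_{s-2},\dots$ in turn. Whenever an edge touches the particle, the particle crosses it with probability $1/2$. This is the walk with matrix $P$. Let $H_i$ be the number of steps until it is absorbed at a stubborn agent, and let $J_i$ be the index of the absorbing interaction. The coefficients in (2.1) are the conditional absorption probabilities, so
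$$\mathbb E[S_i(t)\mid\text{all signs}]=\sum_{j\ge1}\mathbb P\{J_i=j\}\,\sigma_j,\tag{D.1}$$
where the $\sigma_j$ belong to the root of $i$.

In the backward reading, $\Theta_i=t-s+H_i$ is a stopping time. Each step is a stubborn interaction of this root with probability $p_0=2k/\alpha$. Wald's identities give $\mathbb EJ_i=p_0\mathbb E\Theta_i$ and $\mathbb E(J_i-p_0\Theta_i)^2\le\mathbb EJ_i$. Since $s$ and $H_i$ are independent,
$$\mathbb EJ_i=p_0\Big(\frac{t+1}2+\mathbb EH_i\Big),\qquad\operatorname{Var}J_i\le2\,\mathbb EJ_i+2p_0^2(t^2+\operatorname{Var}H_i).\tag{D.2}$$

Now let $i$ be the root of a component with $n_0$ agents. On that component, $M\mathbf 1=2k\mathbf e_i$, and so $\mathbb EH_i=2\alpha[M^{-1}\mathbf 1]_i=\alpha n_0/k$. At least half the mass of $J_i$ lies in $[1,2\mathbb EJ_i]$. By (D.1), (D.2), and the Cauchy–Schwarz inequality,
$$\mathbb ES_i(t)^2\ge\sum_j\mathbb P\{J_i=j\}^2\ge\frac1{8\,\mathbb EJ_i}\ge\frac1{16(kT+n_0)}.\tag{D.3}$$

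**Proof of Theorem 4.1(ii).** Use Example 5.1, where $n_0=d-2k+1$. If $k=d/2$, then $\lambda_1=d$. Otherwise,
$$\lambda_1\ge1/\|M^{-1}\mathbf 1\|_\infty=2k/(d+1)\ge k/d.$$
For $T<1$, take $k=d/2$. Then $kT+n_0=t/2+1\le2N$, because $N\ge dT=t$. For $T\ge1$, take $k=\min\{\lfloor\lambda d\rfloor+1,d/2\}$. Then $kT\le N$ and $n_0\le d\le N$. In both cases $\lambda_1\ge\lambda$, and (D.3) gives the claim. ∎

**Proof of the lower bound in Corollary 4.5.** Take $2k>8\log n$ stubborn agents, half with each of the opinions $\pm1$. Join every regular agent to all of them and to no one else. This network is deterministic and $k$-balanced. It has $n_0=1$, $t_*=2n_{\rm r}$, and $kT=t/t_*$. Sum (D.3) over the regular agents. ∎

**Proof of Theorem 4.3(ii).** Take $\lfloor m/2\rfloor$ copies of Example 5.2 that share the two stubborn agents. Split the sign indices of each copy into consecutive blocks of length $w=100T$. Call a block *stored* if $J_i$ lies in it with probability at least $3/4$ for some agent $i$ of that copy.

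*Many blocks are stored.* First let $T$ be large, and take $\ell=\lfloor T^{1/2}(\log T)^{-1/4}\rfloor$. The absorption time from $v_j$ is a sum of independent times $H^{(1)},\dots,H^{(j)}$. Here $H^{(r)}$ is the time for the walk from $v_r$ to leave the subtree rooted at $v_r$.

Let $M_r$ be the principal submatrix of $M$ on this subtree. Then $M_r\mathbf 1=c_r\mathbf e_{v_r}$, with $c_1=2$ and $c_r=1$ for $r\ge2$. Summing the survival probabilities gives
$$\mathbb EH^{(r)}=\frac{2\alpha V_r}{c_r},\qquad\mathbb E(H^{(r)})^2\le8\alpha^2\,\mathbf e_{v_r}^{\rm T}M_r^{-2}\mathbf 1\le8\alpha^2\,\mathbf 1^{\rm T}M_r^{-1}\mathbf 1.$$
The last quadratic form is the energy of the electrical flow with one unit injected at each agent of the subtree. Each leaf edge carries one unit, and $V_u$ units leave $v_u$ toward the stubborn agents. Hence
$$\mathbf 1^{\rm T}M_r^{-1}\mathbf 1\le V_r+\sum_{u=r}^{\ell}V_u^2\le3\ell^4/r.$$
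It follows that $\operatorname{Var}H_{v_j}\le24\alpha^2\ell^4(1+\log\ell)\le24t^2$. By (D.2), for large $T$,
$$\mu_j:=\mathbb EJ_{v_j}=\frac{t+1}\alpha+2V_1+4\sum_{r=2}^jV_r,\qquad\operatorname{Var}J_{v_j}\le2\mu_j+200T^2\le(15T)^2.$$
Consecutive means differ by at most $2\ell^2\le2T$, while
$$\mu_\ell-\mu_1\ge\ell^2\log\ell\ge cT\sqrt{\log T}.$$
For each block inside $[\mu_1,\mu_\ell]$, some $\mu_j$ is within $T$ of its midpoint. Chebyshev's inequality gives $|J_{v_j}-\mu_j|\le30T$ with probability at least $3/4$, so the block is stored. Each copy therefore stores at least $c\sqrt{\log T}$ blocks.

If $T$ is below an absolute constant, take $\ell=1$. Then $\mathbb EJ_{v_1}\le4T$, and the first block is stored by Markov's inequality. In both cases, the total number $K$ of stored blocks satisfies
$$\log2K\ge c(\log m+\log\log3T).$$

*Stored blocks force a large error.* Let $A_1,\dots,A_K$ be the averages of the signs in the stored blocks. By (D.1) and symmetry within each block,
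$$\mathbb E[S_i(t)\mid A_1,\dots,A_K]=\sum_b\mathbb P\{J_i\in\text{block }b\}\,A_b,$$
where the sum is over the stored blocks in the copy containing $i$. Choose the block with the largest $|A_b|$ and an agent that stores it. For this agent, the sum has absolute value at least $(\frac34-\frac14)\max_b|A_b|$. Jensen's inequality gives
$$\mathbb E\|S(t)\|_\infty\ge\tfrac12\,\mathbb E\max_b|A_b|.$$

To bound the last maximum, split each block into $r=\min\{w,\lceil\log_22K\rceil\}$ groups of nearly equal size. The signs of the group sums, with ties broken by fair coins, are independent and uniform, and they are independent of the magnitudes. Within one block they all agree with probability $2^{1-r}\ge1/(2K)$. So they agree in some block with probability at least $1-\exp(-1/2)$. For the first such block, Khintchine's inequality gives
$$\mathbb E[\,|A_b|\mid\text{group signs}]\ge c\,r\sqrt{\lfloor w/r\rfloor}/w\ge c\sqrt{r/w}.$$
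Since $\mathbf x=0$, we conclude that
$$\mathbb E\|S(t)-\mathbf x\|_\infty\ge c\min\big\{1,\sqrt{(\log2K)/T}\big\}\ge c\varrho(m,T).\qquad∎$$

## References

[1] Y. Xing and K. H. Johansson, *Concentration in gossip opinion dynamics over random graphs*, arXiv:2301.05352.

[2] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, *Opinion fluctuations and disagreement in social networks*, Math. Oper. Res., 38 (2013).

[3] C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, *Ergodic randomized algorithms and dynamics over networks*, IEEE Trans. Control Netw. Syst., 2 (2015).

[4] Y. Xing, X. He, H. Fang, and K. H. Johansson, *Community structure recovery and interaction probability estimation for gossip opinion dynamics*, Automatica, 154 (2023).

[5] Y. Xing and K. H. Johansson, *Almost exact recovery in gossip opinion dynamics over stochastic block models*, arXiv:2312.02415.

[6] D. Paulin, *Concentration inequalities for Markov chains by Marton couplings and spectral methods*, Electron. J. Probab., 20 (2015).

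[7] D. Aldous and D. Lanoue, *A lecture on the averaging process*, Probab. Surv., 9 (2012).

[8] F. Sau, *Concentration and local smoothness of the averaging process*, arXiv:2311.14176.

[9] D. Elboim, Y. Peres, and R. Peretz, *The edge-averaging process on graphs with random initial opinions*, arXiv:2504.19942.

[10] Y. Peres and P. Sousi, *Total variation cutoff in a tree*, Ann. Fac. Sci. Toulouse Math., 24 (2015).

[11] J. Norris, Y. Peres, and A. Zhai, *Surprise probabilities in Markov chains*, arXiv:1408.0822.

[12] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994).
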